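\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\nn}{\mathrm{nn}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{question}{Question}
\newtheorem{conjecture}{Conjecture}
\newtheorem{onlineproblem}{Online Learning Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Fourth-Root Regret for Dynamic $k$-Clustering\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
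In \textit{Dynamic $k$-Clustering}, a learner repeatedly places $k$ centers in a metric space and then pays the $p$-norm of the distances from a new set of at most $r$ clients to these centers. Fotakis, Piliouras and Skoulakis gave a polynomial-time algorithm with multiplicative regret $\min(6k,4r)$. For every $p\in[1,\infty]$ and every constant $\eps>0$, we give a randomized polynomial-time algorithm with regret $O(k^{(1-1/p)/4+\eps})$. Its additive error does not depend on the number of rounds. Under the Hypergraph Dense versus Random conjecture, the exponent $(1-1/p)/4$ is optimal for every $p$. The algorithm also improves the best known \textit{offline} approximation ratio, $O(k^{(1-1/p)/2})$, for every fixed $p>1$.
\end{abstract}

\section{Introduction}\label{s:intro}

A \textit{clustering problem} asks for a few centers that lie close to a given set of clients. Closeness is usually measured by a $p$-norm of the clients' distances, which ranges from the total distance at $p=1$ to the distance of the worst-served client at $p=\infty$. When the clients change from day to day, the centers may have to be placed before that day's clients are known. Fotakis, Piliouras and Skoulakis \cite{FPS21} modeled this situation as follows.

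\begin{onlineproblem}[Dynamic $k$-Clustering \cite{FPS21}]
A finite metric space $(V,d)$, an integer $k\le |V|$ and $p\in[1,\infty]$ are given. In round $t=1,\ldots,T$:
\begin{enumerate}
\item The learner opens a set $F_t\subseteq V$ of $k$ centers.
\item A set of clients $R_t\subseteq V$ is revealed.
\item The learner pays $C_{R_t}(F_t)=\big\|(d(j,F_t))_{j\in R_t}\big\|_p$, where $d(j,F)=\min_{i\in F}d(i,j)$.
\end{enumerate}
\end{onlineproblem}

An algorithm is \textit{$\alpha$-regret} if it pays at most $\alpha$ times as much as the best fixed set of centers, up to an additive term that is sublinear in $T$. The main theorem of \cite{FPS21} achieves $\alpha=\min(6k,4r)$ in polynomial time, where $r=\max_t|R_t|$. It is proved by learning a fractional placement of the centers and rounding it. For $p=\infty$, a linear loss is inherent in such rounding.

\begin{example}\label{ex:gap}
Take $k+1$ points at pairwise distance $1$, all of them clients. Any $k$ centers cost $1$. Opening a fraction $k/(k+1)$ of a center at each point gives every client fractional distance $1/(k+1)$. Rounding therefore loses a factor $(k+1)^{1-1/p}$.
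\end{example}

\textbf{The Price of Polynomial Time.}
With one expert for each of the $\binom{|V|}{k}$ placements, multiplicative weights achieves $\alpha=1$. The obstacle to low regret is thus computational. It is present even when all the client sets are known in advance. In that case the best known approximation ratio is $O(k^{(1-1/p)/2})$, due to Chlamt\'a\v{c}, Makarychev and Vakilian \cite{CMV22}, and the conditional lower bound they state is $k^{\Omega(1-1/p)}$.

\begin{question}\label{q:main}
For which exponents $c$ can $O(k^c)$-regret be achieved in polynomial time?
\end{question}

\textbf{Our Contribution and Techniques.}
We show that every $c>(1-1/p)/4$ is achievable and that, under the Hypergraph Dense versus Random conjecture \cite{CDM17}, no $c<(1-1/p)/4$ is. For example, the factor $6k$ becomes $O(k^{1/4+\eps})$ for $p=\infty$ and $O(k^{1/8+\eps})$ for $p=2$. The upper bound is unconditional and its proof is self-contained.

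The algorithm uses no convex relaxation. It has two parts. In Section~\ref{s:closing} we study an auxiliary problem without a metric, in which the learner must \textit{close} at least $s$ out of at most $2k$ points in every round. The learner turns the cost it suffers into colorings of subsets of the points. All color classes are small, and yet a set that is cheap to close receives few colors, apart from a few exceptional points. We arrange the colorings so that no large set can receive that few colors. So once the colorings are finished, every cheap set has many points in a \textit{shortlist} of $O(s\log k)$ points that were set aside along the way.

In Section~\ref{s:main} we reduce Dynamic $k$-Clustering to this problem. Every ball of the metric space has an account, and the learner may leave a ball without a center while its balance is positive. Clients draw on the accounts and shortlists refill them.

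\begin{remark}
The learner never guesses which of its subsets is correlated with the optimal solution. It colors polynomially many subsets at once, at a cost that is only logarithmic in their number. This is what allows an argument in the style of offline enumeration algorithms to run online.
\end{remark}

\textbf{Related Work.}
For $p>1$ we know of no regret bound in terms of $k$ that improves on \cite{FPS21}. For $p=1$, constant regret follows from the fractional algorithm of \cite{FPS21} and the rounding of Charikar and Li \cite{CL12}. Hebbar, Ge, Kumar and Panigrahi \cite{HGKP26} obtain a constant factor for $k$-median even when the metric space is revealed over time. Christou, Skoulakis and Cevher \cite{CSC23} obtain $O(\log|V|)$-regret for sums of distances when moving a center has a cost. Coester, Huang and Mitzenmacher \cite{CHM26} study movement costs through competitive analysis and give an $O(k)$-competitive algorithm.

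The offline problem is $(p,1)$-Fair Clustering with $0/1$ weights \cite{CMV22}. For $p=\infty$ it is the Stochastic $k$-Center problem of Anthony, Goyal, Gupta and Nagarajan \cite{AGGN10}. If in addition the metric is uniform, it is the Minimum Union problem: choose a prescribed number of sets out of $m$ so that their union is smallest. For that problem Chlamt\'a\v{c}, Dinitz and Makarychev \cite{CDM17} give an $O(m^{1/4+\eps})$-approximation and a matching conditional lower bound, building on the log-density method of Bhaskara et al.\ \cite{BCCFV10}. The exponent $1/4$ is theirs, and we claim no new bound for offline Minimum Union. Our contribution is to attain it online and in general metrics, and to find its counterpart for every $p$.

Several of our steps adapt earlier ideas. The alternation of shrinking and expanding a set in Algorithm~\ref{alg:shortlist} is modeled on the hair and backbone steps of \cite{BCCFV10,CDM17}.\footnote{We refer to the November 2016 version of \cite{CDM17}. Another arXiv version presents the original worst-case algorithm as one for subpolynomial degrees. Our proofs do not invoke an algorithm from either version.} The greedy selection of separated centers goes back to Plesn\'ik \cite{P87}. Closing surplus centers along the nearest-neighbor graph comes from Charikar, Guha, Tardos and Shmoys \cite{CGTS99}, and is also the starting point of \cite{CMV22}. The harmonic sum in Lemma~\ref{l:phase} is the one familiar from randomized marking algorithms \cite{FKLMSY91}. Our lower bound combines the reduction of \cite{FPS21} with the hypergraph instances of \cite{CDM17}. It makes explicit the exponent in a bound of the kind proved in \cite{CMV22}.

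\section{Preliminaries and Our Results}\label{s:prelim}

Let $n=|V|$ and let $D$ be the diameter of $V$. Throughout,
\[
\theta=1-1/p,\qquad \OPT=\min_{|F^\ast|=k}\sum_{t=1}^T C_{R_t}(F^\ast).
\]
For $p=\infty$ we read $x^{1/p}$ as $1$ if $x>0$ and as $0$ if $x=0$. The restriction of a vector $x$ to the coordinates in $J$ is $x_J$. We count arithmetic on reals and drawing a uniform real as single operations. The learner may open fewer than $k$ centers, since adding centers never increases the cost.

\begin{definition}\label{d:regret}
A randomized algorithm is $\alpha$-regret if, for some constant $\beta<1$ and every fixed sequence $R_1,\ldots,R_T$,
\[
\sum_{t=1}^T\E[C_{R_t}(F_t)]\le\alpha\cdot\OPT+\mathrm{poly}(n,D)\cdot T^\beta .
\]
\end{definition}

This is the guarantee that \cite{FPS21} prove for their randomized algorithm. Randomization is necessary for our results, because deterministic algorithms have regret at least $k+1$ \cite[Theorem~3]{FPS21}.

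The lower bound uses the following case of \cite[Conjecture~1.5]{CDM17}, with log-densities $1$ and $1-1/u$. We take the conjecture to cover randomized algorithms.

\begin{conjecture}[Hypergraph Dense versus Random]\label{c:dvr}
For every constant $u\ge3$, no polynomial-time algorithm distinguishes, with probability $1-o(1)$, the following $u$-uniform hypergraphs on $M$ nodes.
\begin{itemize}
\item Random: each $u$-set is an edge independently with probability $M^{2-u}$.
\item Dense: the hypergraph is arbitrary, except that some $\sqrt M$ nodes induce average degree at least $(\sqrt M)^{1-1/u}$.
\end{itemize}
\end{conjecture}

\begin{theorem}\label{t:hard}
Fix $p\in(1,\infty]$ and $0<\eps\le\theta/4$. Under Conjecture~\ref{c:dvr}, no polynomial-time algorithm for Dynamic $k$-Clustering is $O(k^{\theta/4-\eps})$-regret, even on uniform metrics.
\end{theorem}

Our main result, proved in Section~\ref{s:main}, matches this exponent.

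\begin{theorem}\label{t:main}
Let $p\in[1,\infty]$ and $0<\eps\le1/2$. Algorithm~\ref{alg:main} takes time $\mathrm{poly}(n)\cdot(2k)^{O(1/\eps)}$ per round. For every sequence $R_1,\ldots,R_T$ it satisfies
\[
\sum_{t=1}^T\E[C_{R_t}(F_t)]\le
O\!\left(\eps^{-2}k^{\theta(1/4+\eps)}\log^2(2k)\right)\cdot\OPT
+O\!\left(\eps^{-2}kn^3D\log(2k)\right),
\]
with absolute implied constants. In particular, $O(k^{\theta/4+\eps})$-regret is achievable in polynomial time for every constant $\eps>0$.
\end{theorem}

The algorithm needs to know neither $T$ nor $r$. Running it alongside the algorithms of \cite{FPS21} gives a factor that is never worse than theirs.

\begin{corollary}\label{c:combined}
For every constant $\eps>0$, Dynamic $k$-Clustering has a polynomial-time algorithm with regret $\min\big(6k,\ 4r^{\theta},\ O(k^{\theta/4+\eps})\big)$.
\end{corollary}

The term $4r^\theta$ only adds H\"older's inequality to the analysis of \cite{FPS21}. Theorem~\ref{t:main} also halves, up to $\eps$, the exponent of \cite{CMV22} for the offline problem.

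\begin{corollary}\label{c:offline}
For every constant $\eps>0$ there is a randomized polynomial-time $O(k^{\theta/4+\eps})$-approximation for minimizing $\sum_{i=1}^mC_{R_i}(F)$ over $|F|=k$, given $R_1,\ldots,R_m\subseteq V$.
\end{corollary}

Both parts of the algorithm divide a norm among its coordinates.

\begin{definition}[Shares]\label{d:share}
Let $x\ne0$ be a nonnegative vector. For $p<\infty$, the share of coordinate $i$ is $\sh_i(x)=x_i^p/\|x\|_p^{p-1}$. For $p=\infty$, the first largest coordinate has share $\|x\|_\infty$ and the others have share $0$. All shares of the zero vector are $0$.
\end{definition}

Directly from the definition, for every set $J$ of coordinates,
\begin{equation}\label{eq:share}
0\le\sh_i(x)\le x_i,\qquad \sum_i\sh_i(x)=\|x\|_p,\qquad \sum_{i\in J}\sh_i(x)\le\|x_J\|_p .
\end{equation}
We fix the following parameters for the rest of the paper:
\begin{gather*}
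N=2k,\qquad \Gamma=nD,\qquad b=50N^{1/4+\eps},\qquad q=\lceil 1/(2\eps)\rceil,\\
\ell=1+(q+5)\ln N,\qquad L=(q+4)\ell=O(\eps^{-2}\log N).
\end{gather*}
We write $\E_t$ for expectation conditioned on all random choices made before round $t$.

\section{Dynamic $s$-Closing}\label{s:closing}

This section treats the auxiliary problem. It describes a learner that holds $k+s$ candidate centers and must give up $s$ of them.

\begin{onlineproblem}[Dynamic $s$-Closing]
A set $U$ with $|U|\le N$ and an integer $1\le s\le k$ are given. In round $t$:
\begin{enumerate}
\item The learner closes a set $S_t\subseteq U$ with $|S_t|\ge s$.
\item A vector $a^t\in[0,\Gamma]^U$ is revealed. It may depend on the random choices of earlier rounds only.
\item The learner pays $\|a^t_{S_t}\|_p$.
\end{enumerate}
Before any round, the learner may instead stop and output a shortlist $H\subseteq U$.
\end{onlineproblem}

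We want the learner's total cost to be bounded however long it plays. If it stops, $H$ should be small and should contain many points of every large set that was cheap to close.

The basic step is a \textit{coloring phase}, given in Algorithm~\ref{alg:phase}. Its input is a list of linearly ordered subsets of $U$. For each set $X$ in the list and each $v\in X$ there is a \textit{pair} $(X,v)$, whose \textit{point} is $v$. The phase colors the pairs, so one point may receive different colors in different sets. It ends when every pair is colored or has its point in $H$. To choose what to close, it groups pairs into \textit{cells}. The pairs of a cell have distinct points, so we also regard a cell as a subset of $U$.

\begin{algorithm}[ht]
\caption{A coloring phase}\label{alg:phase}
\begin{algorithmic}[1]
\State All pairs are initially \textit{live}.
\While{there is a live pair}
\State Cut the live pairs of each $X$, in order, into \textit{segments} of $s$ pairs. The last segment of $X$ may be shorter. Discard all earlier cells and set $C\gets\emptyset$.
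\While{an unused segment has at least half of its points outside $C$}
\State Add its pairs with points outside $C$ to $C$, and mark the segment used.
\State If $|C|\ge s$, declare $C$ a cell and start a new $C\gets\emptyset$.
\EndWhile
\If{the cells contain less than a quarter of the live pairs}
\State Add the points of the leftover $C$ to $H$. All pairs with these points die.\label{line:H}
\Else
\State Play the next round $t$: close a uniformly random cell and observe $a^t$.
\State Draw a single threshold $\tau_t$ uniformly from $(0,\Gamma]$.
\State In every cell $C'$, give the pairs $(X,v)$ with $\sh_v(a^t_{C'})\ge\tau_t$ the distinct colors $(t,1),(t,2),\ldots$ in any order. These pairs die.
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

The first lemma says that a phase is cheap and that it spreads each color thinly. An \textit{interval} of $X$ is a set of consecutive elements in the order of $X$. The three lemmas of this section are proved in Appendix~\ref{app:closing}.

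\begin{lemma}\label{l:phase}
Consider a phase with at most $N^{q+5}$ pairs. Let $\phi_t$ be the fraction of the live pairs that is colored in round $t$.
\begin{enumerate}
\item In every round, $\E_t\|a^t_{S_t}\|_p\le8s\Gamma\cdot\E_t[\phi_t]$.
\item Always, $\sum_t\phi_t\le\ell$, and at most $4\ell s$ points are added to $H$.
\item In every interval $J$ of every set $X$, each color appears at most $|J|/s+2$ times.
\end{enumerate}
\end{lemma}

The next lemma says that a cheap set receives few colors, apart from a few exceptional points. It is the source of the exponent $\theta$.

\begin{lemma}\label{l:few}
Fix $S^\ast\subseteq U$. For every round $t$ there are a set $B_t\subseteq S^\ast$ and an integer $m_t\ge0$, determined by $S^\ast$, $a^t$ and $\tau_t$, with the following properties.
\begin{enumerate}
\item If a pair with point in $S^\ast\setminus B_t$ receives the color $(t,i)$, then $i\le m_t$.
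\item The variable $Z_t=|B_t|+b\,m_t$ satisfies $\Gamma\cdot\E_t[Z_t]\le(2+\ln N)\,b^\theta\,\|a^t_{S^\ast}\|_p$.
\end{enumerate}
\end{lemma}

Algorithm~\ref{alg:shortlist} runs $q+4$ phases. The first two produce colorings $f$ and $g$ of $U$ whose classes have small intersections. Afterwards the algorithm alternately shrinks a set to one of its color classes and expands that class to a union of classes of $f$ or $g$. Before a set is colored, it is sorted by the coloring that will be used in the next expansion. By Lemma~\ref{l:phase}(3), each new color class is then scattered over many classes of that coloring, so the expansion reaches many new points.

\begin{algorithm}[ht]
\caption{A shortlisting algorithm for Dynamic $s$-Closing}\label{alg:shortlist}
\begin{algorithmic}[1]
\State $H\gets\emptyset$. Each instruction to color is one run of Algorithm~\ref{alg:phase}. After each run, delete the points of $H$ from $U$ and from all sets and classes.
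\State Color $U$ in any order. Call the coloring $f$.
\State Color $U$ in an order that makes each $f$-class an interval. Call the coloring $g$.
\State Let $h_j=f$ for even $j$ and $h_j=g$ for odd $j$.
\State Let $\cX_0$ consist of $U$ and all the $f$-classes.
\For{$j=0,\ldots,q$}
\State Order each $X\in\cX_j$ so that it meets each $h_{j+1}$-class in an interval.
\State Color the list $\cX_j$. Let $\cW_j$ list all color classes of all $X\in\cX_j$.
\State For each $W\in\cW_j$, put the union of the $h_{j+1}$-classes that meet $W$ in $\cX_{j+1}$.
\EndFor
\State Color the list $\cW_0\cup\cdots\cup\cW_q$, ordering each set arbitrarily.
\State Stop and output $H$.
\end{algorithmic}
\end{algorithm}

We have $|\cX_j|\le2N^{j+1}$ and $|\cW_j|\le2N^{j+2}$. Hence every phase has at most $4N^{q+3}\le N^{q+5}$ pairs, and the work between two rounds is $N^{O(q)}$.

\begin{lemma}[Coloring Lemma]\label{l:many}
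Suppose that Algorithm~\ref{alg:shortlist} stops, and let $S\subseteq U\setminus H$ have at least $s/6$ points. Then the pairs with points in $S$ receive more than $s/b$ distinct colors over all phases.
\end{lemma}

Together the three lemmas give the guarantee used in the next section.

\begin{theorem}\label{t:closing}
In every run of Algorithm~\ref{alg:shortlist}, finished or not, $\sum_t\phi_t\le L$ and $|H|\le4Ls$. If the run stops and $S^\ast\subseteq U$ has at least $s/3$ points, then
\[
|S^\ast\cap H|+\sum_tZ_t\ \ge\ s/6 .
\]
\end{theorem}

\begin{proof}
The first two bounds follow from Lemma~\ref{l:phase}(2), applied to each of the $q+4$ phases. Suppose that the last inequality fails. Then $S=S^\ast\setminus(H\cup\bigcup_tB_t)$ has more than $s/6$ points. By Lemma~\ref{l:few}(1), its pairs receive at most $\sum_tm_t\le\sum_tZ_t/b<s/b$ colors. This contradicts Lemma~\ref{l:many}.
\end{proof}

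\section{An $O(k^{\theta/4+\eps})$-Regret Randomized Online Learning Algorithm}\label{s:main}

We now return to the metric space. Suppose that each point $j$ has a radius $\rho_j\ge0$, which represents a connection distance that the learner is prepared to pay for. Starting from $K=\emptyset$, scan the points by nondecreasing radius, and add $j$ to $K$ whenever $d(j,K)>2\rho_j$. Here $d(j,\emptyset)=\infty$. We call $K$ the \textit{net} of $\rho$. It satisfies $d(j,K)\le2\rho_j$ for all $j\in V$.

Suppose that $|K|>k$. For $v\in K$, let $\nn(v)$ be a nearest other point of $K$ and let $w_v=d(v,\nn(v))$. Call $S\subseteq K$ \textit{independent} if $\nn(v)\notin S$ for every $v\in S$. A set of clients $R$ defines a vector $a(R)\in[0,\Gamma]^K$ by
\[
a(R)_v=w_v\cdot\big|\{j\in R:\ d(j,v)\le w_v/4\}\big|^{1/p}.
\]
The following lemma, proved in Appendix~\ref{app:main}, relates the two online problems.

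\begin{lemma}[Reduction Lemma]\label{l:reduction}
Let $K$ be the net of $\rho$, and suppose that $s=|K|-k\ge1$.
\begin{enumerate}
\item Every $v\in K$ has $w_v/2>\rho_v$.
\item $K$ can be partitioned into three independent sets in polynomial time.
\item If $S$ is independent, then $C_R(K\setminus S)\le10\|\rho_R\|_p+\|a(R)_S\|_p$ for all $R\subseteq V$.
\item Let $|F^\ast|=k$ and $S^\ast=\{v\in K: d(v,F^\ast)\ge w_v/2\}$. Then $|S^\ast|\ge s$, and $\|a(R)_{S^\ast}\|_p\le4C_R(F^\ast)$ for all $R\subseteq V$.
\end{enumerate}
\end{lemma}

It remains to choose the radii. Algorithm~\ref{alg:main} keeps an \textit{account} $(j,x)$ for every point $j$ and every value $x=d(i,j)/2$ with $i\ne j$. There are at most $n^2$ accounts, and their balances may be negative. Time is divided into epochs, and the radii are fixed within an epoch.

\begin{algorithm}[ht]
\caption{An $O(k^{\theta/4+\eps})$-regret algorithm for Dynamic $k$-Clustering}\label{alg:main}
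\begin{algorithmic}[1]
\State Set all balances to $0$.
\State \textbf{Withdrawals:} after every round $t$, for each $j\in R_t$ with $\rho_j>0$, withdraw $\sh_j(\rho_{R_t})$ from the account $(j,\rho_j)$.
\For{each epoch}
\State Let $\rho_j$ be the largest $x$ such that $(j,x)$ has positive balance, or $0$ if there is none.
\State Let $K$ be the net of $\rho$, and let $s=|K|-k$.
\If{$s\le0$}
\State Open $K$ for one round.
\ElsIf{$s>k$}
\State The epoch is \textit{completed} with $H=K$, and no round is played.
\Else
\State Partition $K$ into independent sets $U_1,U_2,U_3$.
\State Run Algorithm~\ref{alg:shortlist} on $(U_1,s)$, $(U_2,s)$ and $(U_3,s)$ in turn. When the run on $U_i$ closes $S_t$, open $F_t=K\setminus S_t$ and give the run the vector $a^t=a(R_t)_{U_i}$.
\State As soon as the withdrawals of this epoch reach $Ls\Gamma$, the epoch is \textit{abandoned}.
\State If all three runs stop first, it is \textit{completed}, and $H$ is the union of their shortlists.
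\EndIf
\State If the epoch was completed, deposit $\Gamma$ in the account $(v,w_v/2)$ for every $v\in H$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l:balance}
All balances stay in $[-2Lk\Gamma,\Gamma]$. At most $n^2(2Lk+1)$ consecutive epochs pass without a round being played.
\end{lemma}

Lemma~\ref{l:balance} is also proved in Appendix~\ref{app:main}. We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{t:main}]
At most $k$ centers are opened in each round, because $|S_t|\ge s$. The running time follows from Lemma~\ref{l:balance} and the bound $N^{O(q)}$ on the work of Algorithm~\ref{alg:shortlist}.

Consider the execution up to the end of round $T$. Let $s_{\mathrm c}$ and $s_{\mathrm a}$ be the sums of $s$ over the completed and the abandoned epochs, respectively. Let $\Out$ be the total amount withdrawn. By \eqref{eq:share}, the amount withdrawn in round $t$ is $\|\rho_{R_t}\|_p$. We bound the learner's cost in terms of $s_{\mathrm c}$, and then $s_{\mathrm c}$ in terms of $\OPT$.

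\smallskip\noindent\textit{The learner's cost.}
A completed epoch has $|H|\le12Ls$. This follows from Theorem~\ref{t:closing} if $s\le k$, and from $|K|<2s$ if $s>k$. The total deposit is therefore at most $12L\Gamma s_{\mathrm c}$. Lemma~\ref{l:balance} and the rule for abandoning an epoch give
\begin{equation}\label{eq:out}
L\Gamma s_{\mathrm a}\ \le\ \Out\ \le\ 12L\Gamma s_{\mathrm c}+2Lkn^2\Gamma .
\end{equation}
A round with $s\le0$ costs at most $2\|\rho_{R_t}\|_p$. In any other round, Lemmas~\ref{l:reduction}(3) and~\ref{l:phase}(1) give
\[
\E_t[C_{R_t}(F_t)]\le10\|\rho_{R_t}\|_p+8\Gamma\cdot\E_t[s\,\phi_t].
\]
Within an epoch $\sum_t\phi_t\le3L$, by Theorem~\ref{t:closing}. At most one epoch is unfinished, and it has $s\le k$. Summing over the rounds and applying \eqref{eq:out},
\begin{equation}\label{eq:alg}
\sum_{t=1}^T\E[C_{R_t}(F_t)]
\le\E\big[10\,\Out+24L\Gamma(s_{\mathrm c}+s_{\mathrm a}+k)\big]
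\le432L\Gamma\cdot\E[s_{\mathrm c}]+92Lkn^2\Gamma .
\end{equation}

\smallskip\noindent\textit{The optimal cost.}
Fix an optimal $F^\ast$. In each epoch with $s\ge1$, define $S^\ast$ as in Lemma~\ref{l:reduction}(4). This set is determined when the epoch starts. During the run on $U_i$, let $Z_t$ be the variable of Lemma~\ref{l:few} for the set $S^\ast\cap U_i$. In rounds with $s\le0$, let $Z_t=0$. Every completed epoch satisfies
\begin{equation}\label{eq:epoch}
s\le6\Big(|S^\ast\cap H|+\sum_{t\text{ in the epoch}}Z_t\Big).
\end{equation}
For $s>k$ this holds because $S^\ast\subseteq H$ and $|S^\ast|\ge s$. For $s\le k$, some $U_i$ contains at least $s/3$ points of $S^\ast$, and Theorem~\ref{t:closing} applies to that run.

Call an account $(j,x)$ \textit{justified} if $d(j,F^\ast)\ge x$. In round $t$, the withdrawals from justified accounts are made by the clients in $J=\{j\in R_t:0<\rho_j\le d(j,F^\ast)\}$. By \eqref{eq:share}, they total at most $\|\rho_J\|_p\le C_{R_t}(F^\ast)$. A completed epoch deposits $\Gamma|S^\ast\cap H|$ in justified accounts, and no balance exceeds $\Gamma$. Hence
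\[
\Gamma\sum_{\text{completed epochs}}|S^\ast\cap H|\ \le\ \OPT+n^2\Gamma .
\]
Moreover, Lemmas~\ref{l:few}(2) and~\ref{l:reduction}(4) give $\Gamma\sum_t\E[Z_t]\le4(2+\ln N)b^\theta\cdot\OPT$. Summing \eqref{eq:epoch} over the completed epochs, and using $Z_t\ge0$ in all other rounds, we obtain
\[
\Gamma\cdot\E[s_{\mathrm c}]\le6\big(1+4(2+\ln N)b^\theta\big)\OPT+6n^2\Gamma .
\]
Substitute this in \eqref{eq:alg}. The theorem follows, since $L=O(\eps^{-2}\log(2k))$, $b^\theta=O(k^{\theta(1/4+\eps)})$ and $\Gamma=nD$. For its last sentence, run the algorithm with $\eps/2$ in place of $\eps$ to absorb the logarithms.
\end{proof}

\section{Conclusion}

Dynamic $k$-Clustering admits $O(k^{(1-1/p)/4+\eps})$-regret in polynomial time, with an additive term that does not grow with $T$. Under the Hypergraph Dense versus Random conjecture, this exponent cannot be lowered. The hard instances are offline ones, so under the conjecture, knowing the clients in advance does not lower it either. Those instances have about $\sqrt k$ clients per round. The optimal regret for $r$ much smaller than $\sqrt k$ remains open, as does removing the factor $k^\eps$ in polynomial time.

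\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{t:hard}}\label{app:hard}

We first recall the online-to-offline conversion of \cite{FPS21}. Given $m$ client sets, let $\mathrm{cost}(F)$ be the sum of their connection costs. Run an $\alpha$-regret algorithm with additive term $A(T)$ on $T$ independent uniform draws from these sets. Return $F=F_t$ for a uniformly random $t\le T$. Since $F_t$ is independent of the $t$-th draw,
\begin{equation}\label{eq:batch}
\E[\mathrm{cost}(F)]\le\alpha\cdot\min_{|F^\ast|=k}\mathrm{cost}(F^\ast)+m\,A(T)/T .
\end{equation}

Fix an integer $u>1/\eps$. Given a $u$-uniform hypergraph on $M$ nodes, let $s=\lceil M^{1-1/(2u)}/u\rceil$. In the random case, with probability $1-o(1)$ the number of edges lies in $(s,M^2]$. If it lies outside this range, answer ``dense''. Otherwise let $V$ be the set of edges, with all distances equal to $1$, and let $k=|V|-s$. For each node $x$, create the client set consisting of the edges that contain $x$. If $\deg(x)$ denotes the degree of $x$ among the $s$ edges outside $F$, then
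\[
\mathrm{cost}(F)=\sum_x\deg(x)^{1/p}.
\]

In the dense case, some $s$ edges lie within $\sqrt M$ nodes. By H\"older's inequality, leaving out these edges costs at most $M^{\theta/2}(us)^{1/p}\le2M^{1-\theta/2}$ for large $M$.

In the random case, let $y=\lfloor M^{1-2/u}\rfloor$. A fixed set of $y$ nodes spans at most $y^uM^{2-u}\le1$ edges in expectation. It therefore spans $s$ or more edges with probability at most $1/s!$. Since $y\log M=o(s)$, we have $M^y/s!=o(1)$. So with probability $1-o(1)$, any $s$ edges cover more than $y$ nodes, and every $F$ costs at least $M^{1-2/u}$.

Now suppose that $\alpha=O(k^{\theta/4-\eps})=O(M^{\theta/2-2\eps})$ is achievable in polynomial time. For a polynomially large $T$, the last term of \eqref{eq:batch} is at most $1$. In the dense case this gives $\E[\mathrm{cost}(F)]=O(M^{1-2\eps})=o(M^{1-2/u})$. Answer ``dense'' if $\mathrm{cost}(F)<M^{1-2/u}$, and ``random'' otherwise. By Markov's inequality in the dense case, and the previous paragraph in the random case, the answer is correct with probability $1-o(1)$. This contradicts Conjecture~\ref{c:dvr}. \qed

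\section{Omitted Proofs of Section~\ref{s:closing}}\label{app:closing}

\subsection{Proof of Lemma~\ref{l:phase}}

\textit{Item 1.} Let $A$ be the number of live pairs when round $t$ is played. The cells are disjoint as sets of pairs, each has fewer than $2s$ pairs, and together they have at least $A/4$. So there are at least $A/(8s)$ cells. By \eqref{eq:share} all shares lie in $[0,\Gamma]$, and the expected number of pairs colored in a cell $C$ is $\|a^t_C\|_p/\Gamma$. Therefore
\[
\E_t\|a^t_{S_t}\|_p\le\frac{8s}{A}\sum_{\text{cells }C}\|a^t_C\|_p=8s\Gamma\cdot\E_t[\phi_t].
\]

\textit{Item 2.} Consider an execution of line~\ref{line:H} with $A$ live pairs. A segment used by a cell gives that cell at least half of its pairs. The cells hold fewer than $A/4$ pairs, so these segments hold fewer than $A/2$. Any other segment was either used by the leftover $C$, in which case all of its points lie in $C$, or is unused, in which case more than half of them do. Thus at least $A/4$ pairs die, while fewer than $s$ points enter $H$.

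Whenever the number of live pairs falls from $A$ to $A'$, the fraction that dies is $(A-A')/A\le\sum_{i=A'+1}^A1/i$. Over the whole phase these fractions sum to at most $1+\ln N^{q+5}=\ell$. Hence $\sum_t\phi_t\le\ell$, and line~\ref{line:H} is executed at most $4\ell$ times.

\textit{Item 3.} The color $(t,i)$ is used only in round $t$, and at most once per cell. Each segment of that round contributes to at most one cell, so the color appears at most once per segment. The live pairs of $J$ are consecutive among the live pairs of $X$. Every segment that meets $J$, other than the first and the last, therefore consists of $s$ pairs of $J$. So $J$ meets at most $|J|/s+2$ segments. \qed

\subsection{Proof of Lemma~\ref{l:few}}

Write $a=a^t$, $\tau=\tau_t$ and $y=\|a_{S^\ast}\|_p$. Define
\[
B_t=\{v\in S^\ast:\ b^\theta\,\sh_v(a_{S^\ast})\ge\tau\},\qquad
m_t=\min\big(N,\lfloor b^{-1/p}y/\tau\rfloor\big).
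\]

\textit{Item 1.} Suppose that a pair with point $v\in S^\ast\setminus B_t$ is colored in the cell $C$. Then $a_v>0$ and
\[
\sh_v(a_C)\ge\tau>b^\theta\,\sh_v(a_{S^\ast}).
\]
For $p=1$ this is impossible, since both shares equal $a_v$ and $\theta=0$. For $1<p<\infty$ it gives $(y/\|a_C\|_p)^{p-1}>b^\theta=(b^{1/p})^{p-1}$. For $p=\infty$, a positive share means that $\|a_C\|_\infty=a_v\le y$. In both of the latter cases $\|a_C\|_p\le b^{-1/p}y$.

The shares in $C$ sum to $\|a_C\|_p$, and each colored pair has share at least $\tau$. Also $|C|\le N$. Hence at most $m_t$ pairs of $C$ are colored, and their colors have index at most $m_t$.

\textit{Item 2.} For $x\ge0$ we have $\Pr[\tau\le x]\le x/\Gamma$. By \eqref{eq:share}, $\E_t|B_t|\le b^\theta y/\Gamma$. Also
\[
\E_t[m_t]=\sum_{i=1}^N\Pr\big[\tau\le b^{-1/p}y/i\big]\le(1+\ln N)\,b^{-1/p}y/\Gamma .
\]
The bound on $Z_t$ follows because $b\cdot b^{-1/p}=b^\theta$. \qed

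\subsection{Proof of Lemma~\ref{l:many}}

Suppose that the pairs with points in $S$ receive at most $s/b$ colors. Since $S$ avoids the final shortlist, all these pairs are colored. Deleting points of $H$ preserves every upper bound on a size below, and does not affect intersections with $S$. At least one color is used, so $s\ge b\ge N^{1/4}$. Write $b=\lambda N^{1/4}$, where $\lambda=50N^\eps$. Then
\begin{equation}\label{eq:lambda}
\lambda/12>4,\qquad \lambda^2/96\ge2N^{2\eps},\qquad N^{2\eps q}\ge N .
\end{equation}
Lemma~\ref{l:phase}(3) and $s\le N/2$ give two facts.
\begin{itemize}
\item[(a)] Every $f$-class and every $g$-class has at most $N/s+2\le2N/s$ points.
\item[(b)] An $f$-class and a $g$-class share at most $2N/s^2+2$ points.
\end{itemize}

We first prune $S$. While some $f$-class or $g$-class contains at least one but fewer than $b/24$ of the remaining points, remove these points. At most $2s/b$ classes meet $S$, and each is emptied at most once. So at most $s/12$ points are removed. The remaining set $S_0$ has the following property.
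\begin{itemize}
\item[(c)] $|S_0|\ge s/12$, and every $f$-class or $g$-class that meets $S_0$ contains at least $b/24$ of its points.
\end{itemize}
Write $\mu(X)=|X\cap S_0|$. The pigeonhole principle and Lemma~\ref{l:phase}(3) give one more fact.
\begin{itemize}
\item[(d)] Every colored set $X$ with $\mu(X)>0$ has a color class $W$ with $\mu(W)\ge\mu(X)\,b/s$ and $|W|\le|X|/s+2$. Since $\mu(W)\le|W|$, it follows that $b\,\mu(X)\le|X|+2s$.
\end{itemize}
Call $W\in\cW_j$ \textit{scattered} if it has at most $4$ points in each $h_{j+1}$-class.

\begin{claim}\label{cl:step}
Let $j<q$, and let $W\in\cW_j$ be scattered with $\mu(W)>0$. Let $X\in\cX_{j+1}$ be the set built from $W$. Then $X$ has a color class $W'\in\cW_{j+1}$ with
\[
|W'|\le\frac{2N}{s^2}\,|W|+2,\qquad \mu(W')\ge\frac{b^2}{96s}\,\mu(W).
\]
\end{claim}

\begin{proof}
The set $X$ is a union of at most $|W|$ classes of $h_{j+1}$, and at least $\mu(W)/4$ of them meet $S_0$. By (a) and (c), $|X|\le2N|W|/s$ and $\mu(X)\ge b\,\mu(W)/96$. Now apply (d).
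\end{proof}

We apply the claim repeatedly. The starting set depends on the size of $s$.

\medskip\noindent\textbf{Case 1: $s\ge\sqrt N$.}
Let $z=s/\sqrt N\ge1$ and $\xi_j=\sqrt N\,z^{-2j-1}$. Every $X\in\cX_j$ meets each $h_{j+1}$-class in an interval of at most $2N/s\le2s$ points. By Lemma~\ref{l:phase}(3), every set in every $\cW_j$ is scattered.

Applying (d) to $U\in\cX_0$ gives $W_0\in\cW_0$ with $|W_0|\le2N/s=2\xi_0$ and $\mu(W_0)\ge b/12$. Claim~\ref{cl:step} then gives $W_1,\ldots,W_q$ with
\[
|W_{j+1}|\le\frac{2|W_j|}{z^2}+2,\qquad \mu(W_{j+1})\ge\frac{\lambda^2}{96z}\,\mu(W_j).
\]
Note that $N^{1/4}z^{-j}=\sqrt{z\xi_j}$. By induction on $j$ and \eqref{eq:lambda},
\begin{align}
|W_j|&\le2^{j+1}(\xi_j+1)-2\le2^{j+2}\max(1,\xi_j),\label{eq:size}\\
\mu(W_j)&\ge\frac{\lambda}{12}\Big(\frac{\lambda^2}{96}\Big)^j\sqrt{z\xi_j}\ >\ 2^{j+2}N^{2\eps j}\sqrt{z\xi_j}.\label{eq:mass}
\end{align}
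If $\xi_q>z$, then \eqref{eq:mass} gives $\mu(W_q)>N$, which is impossible. Otherwise, let $j\le q$ be the first index with $\xi_j\le z$. Then $\xi_j\ge1/z$, because $\xi_0=\sqrt N/z$ and, for $j\ge1$, $\xi_j=\xi_{j-1}/z^2>1/z$. Hence $\sqrt{z\xi_j}\ge\max(1,\xi_j)$. Now \eqref{eq:size} and \eqref{eq:mass} give $\mu(W_j)>|W_j|$, a contradiction.

\medskip\noindent\textbf{Case 2: $s<\sqrt N$.}
Let $z=\sqrt N/s>1$ and $\nu_j=(4z^2)^{j+1}$, so that $\nu_{-1}=1$. Since $s\ge N^{1/4}$, we have $z\le s$. Let $j^\ast$ be the first index in $\{0,\ldots,q\}$ with $\nu_{j^\ast}\ge s/z$, or $j^\ast=q$ if there is none. For $0\le j\le j^\ast$ we construct a set $X_j\in\cX_j$ that lies in at most $\nu_{j-1}$ classes of $h_j$, and a color class $W_j$ of $X_j$ with
\begin{equation}\label{eq:grow}
|W_j|\le\nu_j,\qquad \mu(W_j)\ge\Big(\frac{\lambda^2z}{96}\Big)^{j+1}\ge N^{2\eps(j+1)}\sqrt{\nu_j}.
\end{equation}
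The last inequality here is a consequence of \eqref{eq:lambda}.

Let $X_0$ be an $f$-class that meets $S_0$. By (a), (c) and (d), it has a color class $W_0$ with $|W_0|\le2z^2+2\le\nu_0$ and $\mu(W_0)\ge b^2/(24s)=\lambda^2z/24$.

Suppose that $X_j$ and $W_j$ are constructed and $j<j^\ast$. By (b), $X_j$ meets each $h_{j+1}$-class in an interval of at most $\nu_{j-1}(2z^2+2)\le\nu_j<s$ points. By Lemma~\ref{l:phase}(3), $W_j$ is scattered. Let $X_{j+1}$ be the set built from $W_j$, which lies in at most $\nu_j$ classes of $h_{j+1}$. Claim~\ref{cl:step} gives $W_{j+1}$ with $|W_{j+1}|\le2z^2\nu_j+2\le\nu_{j+1}$ and $\mu(W_{j+1})\ge\mu(W_j)\lambda^2z/96$. This completes the construction.

Write $W=W_{j^\ast}$ and $\nu=\nu_{j^\ast}$. If $\nu<s/z$, then $j^\ast=q$, and \eqref{eq:grow} gives $\mu(W)>N$, which is impossible. So $\nu\ge s/z$. We also have $\nu\le4sz$. For $j^\ast\ge1$ this follows from the minimality of $j^\ast$, and for $j^\ast=0$ from $z\le s$. These two bounds give $s\le\sqrt{sz\nu}$ and $\nu\le2\sqrt{sz\nu}$. Since $N^{1/4}=\sqrt{sz}$,
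\[
b\,\mu(W)\ \ge\ \lambda\sqrt{sz\nu}\ >\ 4\sqrt{sz\nu}\ \ge\ \nu+2s\ \ge\ |W|+2s .
\]
The set $W$ is itself colored in the last phase, so this contradicts (d). \qed

\section{Omitted Proofs of Section~\ref{s:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{l:reduction}}

\textit{Item 1.} If $u$ enters $K$ before $v$, then $d(u,v)>2\rho_v\ge2\rho_u$. So any two points of $K$ are farther apart than twice the radius of either.

\textit{Item 2.} In the graph with edges $\{v,\nn(v)\}$, every subgraph has at most as many edges as vertices. Every subgraph therefore has a vertex of degree at most $2$, and the graph can be properly $3$-colored greedily.

\textit{Item 3.} The open balls of radius $w_v/2$ around the points $v\in K$ are disjoint, because $d(u,v)\ge\max(w_u,w_v)$. Say that $j$ is \textit{near} $v$ if $d(j,v)\le w_v/4$. Each client is near at most one point of $K$. Let $e_j=w_v$ if $j$ is near some $v\in S$, and $e_j=0$ otherwise. Then $\|e_R\|_p=\|a(R)_S\|_p$.

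Let $v$ be a point of $K$ closest to $j$, so that $d(j,v)\le2\rho_j$. If $v\notin S$, then $d(j,K\setminus S)\le2\rho_j$. If $v\in S$, then $\nn(v)\notin S$, and so $d(j,K\setminus S)\le d(j,v)+w_v$. This is at most $2\rho_j+e_j$ when $j$ is near $v$, and at most $5d(j,v)\le10\rho_j$ otherwise. In all cases $d(j,K\setminus S)\le10\rho_j+e_j$. The triangle inequality for the $p$-norm gives the claim.

\textit{Item 4.} At most $k$ of the disjoint open balls contain a point of $F^\ast$, so $|S^\ast|\ge s$. A client $j$ near $v\in S^\ast$ has $d(j,F^\ast)\ge w_v/2-w_v/4=w_v/4$. Taking the $p$-norm over these clients gives $\|a(R)_{S^\ast}\|_p\le4C_R(F^\ast)$. \qed

\subsection{Proof of Lemma~\ref{l:balance}}

An epoch withdraws only from accounts that were positive when it started. One round withdraws $\|\rho_{R_t}\|_p\le\Gamma$ in total, so one epoch withdraws at most $Lk\Gamma+\Gamma\le2Lk\Gamma$. This gives the lower bound.

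An epoch deposits at most once in each account $(v,w_v/2)$. By Lemma~\ref{l:reduction}(1) and the definition of $\rho_v$, that account was not positive when the epoch started. This gives the upper bound.

If an epoch plays no round, then no pair is colored, and the epoch is completed with $H=K\ne\emptyset$. It withdraws nothing and deposits at least $\Gamma$. The sum of the balances stays in a range of length $n^2(2Lk+1)\Gamma$, which bounds the number of consecutive such epochs. \qed

\section{Proofs of Corollaries~\ref{c:combined} and~\ref{c:offline}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{c:combined}]
A polynomial-time $6k$-regret algorithm is given in \cite[Theorem~2]{FPS21}. For the second term, consider a fractional placement $y\ge0$ of total mass $k$. Let $\beta_j(y)$ be the least cost of assigning $j$ fractionally to one unit of this mass. We use two published results.
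\begin{itemize}
\item A polynomial-time online algorithm produces placements $y_t$ that satisfy
\[
\sum_t\big\|(\beta_j(y_t))_{j\in R_t}\big\|_p\le\OPT+\mathrm{poly}(n,D)\sqrt T
\]
\cite[Lemma~1 and Theorem~6]{FPS21}.
\item Any $y$ can be rounded in polynomial time to $k$ random centers $F$ with $\E[d(j,F)]\le4\beta_j(y)$ for all $j$ (\cite{CL12}, as stated in \cite[Lemma~5]{FPS21}).
\end{itemize}
By H\"older's inequality, rounding $y_t$ gives
\[
\E[C_{R_t}(F_t)]\le4\sum_{j\in R_t}\beta_j(y_t)\le4r^\theta\,\big\|(\beta_j(y_t))_{j\in R_t}\big\|_p ,
\]
so this algorithm is $4r^\theta$-regret. Finally, simulate these two algorithms and Algorithm~\ref{alg:main}, and choose among them by multiplicative weights. All costs lie in $[0,nD]$, so the expected total exceeds that of the best of the three by $O(nD\sqrt T)$ \cite{H16}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:offline}]
If there are at most $k$ distinct clients, open all of them. Otherwise, let $\mathrm{opt}$ be the optimal value, and let $\Delta>0$ be the largest distance from a client to an optimal set of centers. We try all of the at most $n^2$ possible values of $\Delta$. For the correct one, $\Delta\le\mathrm{opt}\le mn\Delta$.

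Let $\alpha\ge1$ be the factor in Theorem~\ref{t:main}. Replace $d$ by the metric $\min(d,D')$, where $D'=5\alpha mn\Delta$. Apply \eqref{eq:batch} to Algorithm~\ref{alg:main} in this metric. For a polynomially large $T$ its last term is at most $\Delta$, so the expected truncated cost is at most $2\alpha\cdot\mathrm{opt}$. With probability at least $1/2$, the truncated cost is at most $4\alpha\cdot\mathrm{opt}<D'$. In that event no client's distance to the returned centers has been truncated, so the true cost is the same. Repeating and returning the cheapest solution makes the failure probability exponentially small.
\end{proof}

\end{document}
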